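# Secrecy Exponents of the Shannon Cipher System for Nearly Uniform Sources under Side-Channel Attacks with Quantum Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the side-channel model of Oohama and Santoso, an adversary observes the key through a noisy channel and stores the observation at rate $R_{\cal A}$. We let the memory be quantum and study the best secrecy exponent over all ciphers, allowing public randomness drawn after the storage. Let $G$ be the redundancy of the source. For every side channel whose output depends on the key, the best exponent is $[G-R_{\cal A}]^++o(G)$ as $G\to0$. To this order, noise gives no protection. Suppose further that the squared maximal correlation $\lambda$ of the channel is below one and that $G/R_{\cal A}\to\beta<1$. For $\beta$ above a channel-dependent threshold, the best exponent is asymptotic to $d(\beta\|\lambda)R_{\cal A}/\log(1/R_{\cal A})$, where $d$ is the binary divergence. For a binary symmetric channel the threshold is $\lambda$. In the same range the exponent against classical memory is at least a constant times $R_{\cal A}$. Random affine encoders attain both quantum asymptotics, and no cipher carries the exponent of Oohama and Santoso over to quantum memory.

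## I. Introduction

This paper asks how far the secrecy guarantee of Oohama and Santoso [1] extends when the adversary keeps qubits in place of bits.

In their system a source $X^n$ is encrypted with a uniform key $K^n$, and the ciphertext is compressed by an affine encoder. The adversary receives a noisy version $Z^n$ of the key and keeps a description of rate $R_{\cal A}$. They bound the leakage with an exponent $F(R_{\cal A},R|p_K,W)$, which is positive outside the one helper region of Ahlswede and Körner [2] and Wyner [3]. Their proof combines the bounded storage theorem of Watanabe and Oohama [4] with the strong converse of Oohama [5], which Takeuchi and Watanabe [6] later made tight.

For a noiseless observation, hashing is essentially as secure against quantum memory as against classical memory [7]. Quantum hashing bounds [8], [9] give the exponent $G-R_{\cal A}$, where $G=\log|{\cal X}|-H(X)$, without using the noise. The exponent of [1] does use the noise, and it stays positive beyond $R_{\cal A}=G$.

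We show that for small $G$ quantum memory removes all but a logarithmic fraction of this gain, whatever the cipher. We also determine the part that remains, in the range stated in Theorem 2.

The attack is easy to describe for a binary symmetric channel with crossover probability $\epsilon$. The adversary stores $N$ observed bits as the vector $N^{-1/2}\sum_i(-1)^{z_i}|i\rangle$. Its mean squared overlap with the corresponding vector of the key is at least $(1-2\epsilon)^2$ for every $N$. Thus $\log N$ nats of memory yield about $\log N$ nats on the key with a probability that does not decay with $N$.

This state comes from the hidden matching problem [10]. Gavinsky et al. [11] used it to break a particular extractor; see also [12]. Hayashi and Yang [13] found a quantum advantage for the information bottleneck at fixed dimension. Our separation concerns the exponent and holds for every cipher.

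The matching security bound needs a form of the hypercontractivity of Ahlswede and Gács [14] with quantum side information. Matrix-valued and completely bounded versions were studied in [15], [16], and Bardet and Rouzé [17] showed that such inequalities cannot in general hold without a defect. We find the sharp range of norm indices near one for which the defect is exponentially small. The proof uses the complete entropy contraction of Gao and Rouzé [18] and the multiplicativity theorem of Devetak, Junge, King and Ruskai [19]. Gao and Wang [20] work in the opposite direction, deriving entropy contraction from norm bounds.

## II. Problem Formulation

### A. Preliminaries

Logarithms are natural and Hilbert spaces are finite dimensional. We write $\|\cdot\|_\alpha$ for the Schatten norm, $\alpha'=\alpha/(\alpha-1)$, and
$$D(A\|B)=\operatorname{tr}A(\log A-\log B),\qquad d(a\|b)=a\log\frac ab+(1-a)\log\frac{1-a}{1-b}.$$
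A *test* is an operator $T$ with $0\le T\le I$.

The source $X^n$ is memoryless with law $p_X$ on a finite field ${\cal X}$. Its *redundancy* is $G:=\log|{\cal X}|-H(X)$. The key $K^n$ is uniform on ${\cal X}^n$. A memoryless channel $W$ with finite output alphabet ${\cal Z}$ produces $Z^n$ from $K^n$, and $X^n$ is independent of $(K^n,Z^n)$. We assume $p_Z>0$ and set $\kappa:=1/\min_zp_Z(z)$.

For matrices $A_z$ indexed by observations, we write $A_k:=\sum_zW(z|k)A_z$, so that $A_K={\rm E}[A_Z|K]$. The same convention applies to sequences.

### B. Basic System Description

A *cipher* consists of a public seed $S$, a possibly stochastic encoder producing $C$ from $(X^n,K^n,S)$, and a decoder $\psi(C,K^n,S)$. Both $S$ and $C$ take finitely many values, and $S$ is independent of $(X^n,K^n,Z^n)$. A sequence of ciphers is *reliable* if its error probability tends to zero.

*Side-Channel Attacks with Quantum Memory:* On observing $z^n$, the adversary prepares a system $Q$ in a state $\omega_{z^n}$. It then learns $(C,S)$. The leakage is
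$$\Delta^{(n)}:=I(X^n;C,S,Q).$$
We consider three classes of families $\{\omega_{z^n}\}$, each contained in the next.

- ${\cal F}_{\rm c}(R_{\cal A})$, *classical memory*: $\dim Q\le{\rm e}^{nR_{\cal A}}$ and all states are diagonal.
- ${\cal F}_{\rm q}(R_{\cal A})$, *quantum memory*: $\dim Q\le{\rm e}^{nR_{\cal A}}$.
- ${\cal F}_{\rm d}(R_{\cal A})$, *dominated memory*: there is a state $\tau$ with $\omega_{z^n}\le{\rm e}^{nR_{\cal A}}\tau$ for all $z^n$.

The last class also covers a probe that sends a classical message of rate $R_{\cal A}$ to an adversary with whom it shares prior entanglement.

**Definition 1.** For ${\rm x}\in\{{\rm c,q,d}\}$, the *optimal secrecy exponent* is
$$F^*_{\rm x}=F^*_{\rm x}(R_{\cal A}|p_X,W):=\sup\ \liminf_{n\to\infty}\left(-\frac1n\log\sup_{{\cal F}_{\rm x}(R_{\cal A})}\Delta^{(n)}\right),$$
where the outer supremum is over reliable sequences of ciphers.

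Clearly $F^*_{\rm c}\ge F^*_{\rm q}\ge F^*_{\rm d}\ge0$.

### C. Affine Encoder as Privacy Amplifier

The *random affine cipher* of rate $R$ is the ensemble of [1]. Let $m=\lfloor nR/\log|{\cal X}|\rfloor$. The seed is a uniformly chosen affine map $\varphi:{\cal X}^n\to{\cal X}^m$, and $C=\varphi(X^n\oplus K^n)$. With minimum entropy decoding it is reliable whenever $R>H(X)$ [1].

The main theorem of [1] is stated for one deterministic encoder and all storage maps. Its random coding argument bounds the ensemble average for each fixed storage map, and we use that order. The order matters for affine encoders: if $Z=K$ and $\varphi$ is known beforehand, storing one coordinate of $\varphi(K^n)$ unmasks one coordinate of $C$. Our converse results cover deterministic ciphers as well.

## III. Main Results

Two constants of the side channel enter the results:
$$\lambda:=\max_{{\rm E}f(Z)=0,\ {\rm E}f(Z)^2\le1}{\rm E}\big[({\rm E}[f(Z)|K])^2\big],\qquad
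\eta:=\sup\frac{I(K;Q)}{I(Z;Q)}.$$
The supremum is over single-letter families of states $\{\omega_z\}$ of any dimension with $I(Z;Q)>0$. The first constant is the squared maximal correlation, which is positive unless $Z$ is independent of $K$. The second is the complete contraction coefficient. The following basic facts are proved in Appendix A.

**Property 1.**

a) For all $A_z\ge0$ with mean $\bar A={\rm E}A_Z$, we have ${\rm E}D(A_K\|\bar A)\le\eta\,{\rm E}D(A_Z\|\bar A)$.

b) $\lambda\le\eta\le1-(1-\lambda)/(2\kappa)$.

c) For a binary symmetric channel with crossover probability $\epsilon$, we have $\eta=\lambda=(1-2\epsilon)^2$.

Our first result gives the leading term of the exponent. It does not depend on $W$.

**Theorem 1.** *Let $\lambda>0$. For every $\varepsilon>0$ there is $G_0>0$ such that, for all sources with $0<G\le G_0$ and all $R_{\cal A}>0$,*
$$[G-R_{\cal A}]^+\le F^*_{\rm d}\le F^*_{\rm q}\le[G-R_{\cal A}]^++\varepsilon G.$$

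The leading term vanishes when $R_{\cal A}>G$. To describe the next term, assume $0<\lambda<1$ and set
$$\Psi(t):=\log(1-\lambda+\lambda{\rm e}^t),\qquad c(\beta):=\sup_{t\ge0}\big[\beta t-\max\{\eta t,\Psi(t)\}\big].$$
Let $t_0\ge0$ be the largest solution of $\Psi(t)=\eta t$, and let $\beta_0:=\Psi'(t_0)\in[\eta,1)$. The maximum above equals $\eta t$ for $t\le t_0$ and $\Psi(t)$ for $t\ge t_0$. Hence
$$c(\beta)=\begin{cases}0,&0<\beta\le\eta,\\ (\beta-\eta)t_0,&\eta\le\beta\le\beta_0,\\ d(\beta\|\lambda),&\beta_0\le\beta<1.\end{cases}\tag{1}$$
If $\eta=\lambda$, then $\beta_0=\lambda$.

**Theorem 2.** *Fix $W$ with $0<\lambda<1$ and fix $\beta\in(0,1)$. Let $R_{\cal A}\to0$, with the source varying so that $G/R_{\cal A}\to\beta$. Then*
$$\lim\frac{\log(1/R_{\cal A})}{R_{\cal A}}F^*_{\rm d}=c(\beta),\qquad
\limsup\frac{\log(1/R_{\cal A})}{R_{\cal A}}F^*_{\rm q}\le d(\max\{\beta,\lambda\}\|\lambda).$$
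*In particular, for $\beta_0\le\beta<1$,*
$$F^*_{\rm q}=\big(d(\beta\|\lambda)+o(1)\big)\frac{R_{\cal A}}{\log(1/R_{\cal A})}.\tag{2}$$
*For a binary symmetric channel, (2) holds for all $\beta\in[\lambda,1)$.*

The lower bounds in both theorems are attained by random affine ciphers with $R\downarrow H(X)$. We next compare them with classical memory and with the function $F$ of [1].

**Corollary 1.** *Consider the limit of Theorem 2.*

a) *If $\beta>\eta$, then $\liminf F^*_{\rm c}/R_{\cal A}>0$.*

b) *There is $\beta_1<1$, depending only on $W$, such that $\beta>\beta_1$ implies $\liminf F(R_{\cal A},H(X)|p_K,W)/R_{\cal A}>0$.*

*In these ranges the respective exponents exceed $F^*_{\rm q}$ by a factor of at least a constant times $\log(1/R_{\cal A})$.*

Two questions remain open. We do not determine the exponent at a fixed redundancy. Also, if $\eta>\lambda$, our bounds on $F^*_{\rm q}$ do not meet for $\lambda<\beta<\beta_0$, although those on $F^*_{\rm d}$ do.

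## IV. Proofs of the Results

### A. Upper Bound of the Leakage by Tests

**Lemma 1.** *For the random affine cipher with $m\ge1$ and any family $\{\omega_{z^n}\}$, there are tests $T_{k^n}$ with*
$${\rm E}T_{K^n}\le{\rm e}^{-n(\log|{\cal X}|-R)}I,\qquad
\Delta^{(n)}\le(nR+1)\,{\rm E}\operatorname{tr}\omega_{K^n}T_{K^n}.$$

*Proof:* Write $k$ for $k^n$. Put $L=|{\cal X}|^m$, $\hat\omega_k=|{\cal X}|^{-n}\omega_k$ and $\omega=\sum_k\hat\omega_k$, and work on the support of $\omega$. Following [1] and [8], we have
$$\begin{aligned}
\Delta^{(n)}&\overset{\rm(a)}\le\log L-H(\varphi(K^n)|Q,S)\\
&={\rm E}_\varphi\sum_k\operatorname{tr}\hat\omega_k\Big[\log\Big(L\sum_{l:\varphi(l)=\varphi(k)}\hat\omega_l\Big)-\log\omega\Big]\\
&\overset{\rm(b)}\le\sum_k\operatorname{tr}\hat\omega_k\big[\log(L\hat\omega_k+\omega)-\log\omega\big].
\end{aligned}$$
Step (a) holds because $X^n$ is independent of $(K^n,Q,S)$, and $C$ is a translate of $\varphi(K^n)$ given $(X^n,S)$. Step (b) uses the collision probability $1/L$ and the operator concavity and monotonicity of the logarithm.

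Set $T_k=[\log(L\hat\omega_k+\omega)-\log\omega]/\log(1+L)$. This is a test because $0\le\hat\omega_k\le\omega$. Operator concavity gives
$${\rm E}T_{K^n}\le\frac{\log(1+L|{\cal X}|^{-n})}{\log(1+L)}I\le L|{\cal X}|^{-n}I.$$
Finally, $\log(1+L)\le nR+1$. ∎

### B. Lower Bounds of the Leakage for Arbitrary Ciphers

An *$(a_1,a_2)$-attack* is a sequence of families $\{\omega_{z^n}\}$ and tests $\{T_{k^n}\}$ such that
$${\rm E}T_{K^n}\le{\rm e}^{-na_1+o(n)}I,\qquad\Pr\{\operatorname{tr}\omega_{K^n}T_{K^n}\ge\pi_n\}\to1$$
for some $\pi_n={\rm e}^{-na_2+o(n)}$. For the tensor product of attacks on disjoint coordinates, the pairs $(a_1,a_2)$ add, and so do the storage rates.

**Lemma 2.** *Suppose $a_1>G+a_2$. Under an $(a_1,a_2)$-attack, every reliable sequence of ciphers satisfies, for large $n$,*
$$\Delta^{(n)}\ge\pi_n/4,\qquad\zeta_n:=\|\omega_{X^nCSQ}-\omega_{X^n}\otimes\omega_{CSQ}\|_1\ge\pi_n/4.$$

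*Proof:* Choose $\xi>0$ with $a_1>G+a_2+\xi$. Let ${\cal T}$ be the set of sequences $x$ with $p_X^n(x)\le{\rm e}^{-n(H(X)-\xi)}$. Define
$$\Sigma_{xcs}:=\sum_{k:\psi(c,k,s)=x}T_k,\qquad
\tilde T_{xcs}:={\bf1}\{x\in{\cal T}\}\,\Sigma_{xcs}(I+\Sigma_{xcs})^{-1}.$$
The operators $\tilde T_{xcs}$ form a test on $(X^n,C,S,Q)$.

The function $y/(1+y)$ is operator monotone, so $\tilde T_{xcs}\ge T_k/2$ whenever $\psi(c,k,s)=x\in{\cal T}$. Given $(X^n,K^n,C,S)$, the state of $Q$ is $\omega_{K^n}$. The true state is therefore accepted with probability $P_1\ge\pi_n/4$ for large $n$.

For fixed $(c,s)$, each key contributes to only one $x$. Thus
$$\sum_xp_X^n(x)\tilde T_{xcs}\le{\rm e}^{-n(H(X)-\xi)}\sum_kT_k\le{\rm e}^{n(G+\xi-a_1)+o(n)}I.$$
The product state is therefore accepted with probability $P_0\le P_1/{\rm e}^2$ for large $n$. Data processing gives
$$\Delta^{(n)}\ge d(P_1\|P_0)\ge P_1\log(P_1/P_0)-P_1\ge P_1,$$
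and $\zeta_n\ge2(P_1-P_0)\ge P_1$. ∎

**Lemma 3.** *Let $\lambda>0$, $0<b<1$ and $0<\delta<\min\{\lambda,1-b\}$. Put*
$$d_\delta:=(1-\delta)\,d\Big(\frac b{1-\delta}\Big\|\lambda-\delta\Big).$$
*For all small $r>0$, with $N=\lceil1/r\rceil$, there is an attack in ${\cal F}_{\rm q}(r)$ that uses only the first half of the coordinates and has*
$$a_1=r\Big(b-\frac{\log4}{\log N}\Big),\qquad a_2=\frac{r\,d_\delta}{\log N}.$$

*Proof:* Choose real functions $f(Z)$ and $g(K)$ of mean zero and variance one with ${\rm E}f(Z)g(K)=\sqrt\lambda$. For a block of length $N$, store the unit vector $|\chi_{z^N}\rangle\in\mathbb C^N$ proportional to $(f(z_i))_{i\le N}$. If that vector is zero, store any unit vector.

Let $v=N^{-1/2}(g(k_i))_{i\le N}$. Let $P_{k^N}$ be the projection onto $v$ if $\|v\|^2\ge1/2$, and zero otherwise. Then
$${\rm E}P_{K^N}\le2\,{\rm E}vv^*=2I/N.$$
By the law of large numbers, $\langle\chi_{Z^N}|P_{K^N}|\chi_{Z^N}\rangle\to\lambda$ in mean as $N\to\infty$. Call a key block *good* if the conditional mean of this quantity given the block is at least $\lambda-\delta$. For small $r$, a block is good with probability above $1-\delta/2$.

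Store $n_1=\lfloor nr/\log N\rfloor$ blocks in this way. The dimension is $N^{n_1}\le{\rm e}^{nr}$, and $n_1N\le n/2$ for small $r$. The test $T_{k^n}$ measures each block with its projection and accepts if at least $bn_1$ blocks pass. These projections commute, so a union bound gives
$${\rm E}T_{K^n}\le2^{n_1}(2/N)^{bn_1}I\le4^{n_1}N^{-bn_1}I.$$

With probability tending to one, at least $(1-\delta)n_1$ key blocks are good. Given the key, the blocks pass independently. The acceptance probability is then at least
$$\Pr\{{\rm Bin}(\lceil(1-\delta)n_1\rceil,\lambda-\delta)=\lceil bn_1\rceil\}={\rm e}^{-n_1d_\delta+o(n)}.\qquad∎$$

The next two lemmas are proved in Appendices B and C.

**Lemma 4.** *Let $0<\delta<\eta$. For all small $r>0$ there is an $((\eta-\delta)r,0)$-attack in ${\cal F}_{\rm d}(r)$ that uses only the second half of the coordinates.*

**Lemma 5.** *Fix a sequence of ciphers. Suppose that families of dimension ${\rm e}^{nr+o(n)}$ give the trace distance $\zeta_n$ of Lemma 2, and let $0<R_{\cal A}<r$. Then there are families in ${\cal F}_{\rm q}(R_{\cal A})$ with*
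$$\Delta^{(n)}\ge\zeta_n^2\,{\rm e}^{-n(r-R_{\cal A})+o(n)}.$$

*Proof of Theorem 1:* For dominated memory, the tests of Lemma 1 satisfy
$${\rm E}\operatorname{tr}\omega_{K^n}T_{K^n}\le{\rm e}^{nR_{\cal A}}\operatorname{tr}(\tau\,{\rm E}T_{K^n})\le{\rm e}^{-n(\log|{\cal X}|-R-R_{\cal A})}.$$
Letting $R\downarrow H(X)$ gives the lower bound.

For the upper bound, apply Lemma 3 with $r=(1+\varepsilon/2)G$, a fixed $b\in((1+\varepsilon/2)^{-1},1)$, and a fixed admissible $\delta$. For small $G$ we have $a_1>G+a_2$ and $a_2\le\varepsilon G/4$. If $R_{\cal A}\ge r$, Lemma 2 gives $F^*_{\rm q}\le a_2$. Otherwise Lemmas 2 and 5 give
$$F^*_{\rm q}\le r-R_{\cal A}+2a_2\le G-R_{\cal A}+\varepsilon G.\qquad∎$$

### C. Hypercontractivity with Quantum Side Information

For $1<p<q<2$, put $\gamma=1/p-1/q$ and
$$\mathsf C_{p,q}(W):=\sup_{\{B_z\}}\ \inf_\sigma\ \frac{\big({\rm E}\operatorname{tr}(\sigma^{-\gamma/2}B_K\sigma^{-\gamma/2})^q\big)^{1/q}}{({\rm E}\operatorname{tr}B_Z^p)^{1/p}}.\tag{3}$$
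Here $\{B_z\}$ is a nonzero family of positive semidefinite matrices of any dimension, and $\sigma$ is an invertible state.

We use the following results of [19, Secs. 3 and 4]. For a completely positive map $\Phi$ and $p\le q$, the completely bounded norm from Schatten $p$ to Schatten $q$ equals
$$\sup_{B\ge0}\ \inf_\sigma\ \frac{\|(\sigma^{-\gamma/2}\otimes I)({\rm id}\otimes\Phi)(B)(\sigma^{-\gamma/2}\otimes I)\|_q}{\|B\|_p},$$
with a reference system of arbitrary dimension. Moreover, this norm is multiplicative under tensor products of such maps.

Pinching does not increase $\|B\|_p$. Hence (3) is this norm for
$$\Phi(B)=\sum_{z,k}|{\cal X}|^{-1/q}\,W(z|k)\,p_Z(z)^{-1/p}\langle z|B|z\rangle\,|k\rangle\langle k|,$$
and therefore
$$\mathsf C_{p,q}(W^n)=\mathsf C_{p,q}(W)^n.\tag{4}$$

**Proposition 1.** *For every source, every $R_{\cal A}>0$ and $1<p<q<2$,*
$$F^*_{\rm d}\ge G/q'-R_{\cal A}/p'-\log\mathsf C_{p,q}(W).$$

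*Proof:* On the support of $\tau$, set $B_{z^n}=\tau^{-1/(2p')}\omega_{z^n}\tau^{-1/(2p')}$. Then $B_{z^n}\le{\rm e}^{nR_{\cal A}}\tau^{1/p}$. Since $y^{p-1}$ is operator monotone,
$$\operatorname{tr}B_{z^n}^p\le{\rm e}^{nR_{\cal A}(p-1)}\operatorname{tr}B_{z^n}\tau^{1/p'}={\rm e}^{nR_{\cal A}(p-1)}.$$

For an invertible state $\sigma$, put $O=\sigma^{\gamma/2}\tau^{1/(2p')}$. Since $\gamma+1/p'=1/q'$, Hölder's inequality gives $\|O\|_{2q'}\le1$. For the tests of Lemma 1, the Lieb–Thirring inequality gives
$${\rm E}\operatorname{tr}(OT_{K^n}O^*)^{q'}\le{\rm E}\operatorname{tr}|O|^{2q'}T_{K^n}^{q'}\le{\rm e}^{-n(\log|{\cal X}|-R)}.$$

Now $\operatorname{tr}\omega_kT_k=\operatorname{tr}(\sigma^{-\gamma/2}B_k\sigma^{-\gamma/2})(OT_kO^*)$. Apply Hölder's inequality, minimize over $\sigma$, and use (4). This yields
$${\rm E}\operatorname{tr}\omega_{K^n}T_{K^n}\le\mathsf C_{p,q}(W)^n\,{\rm e}^{nR_{\cal A}/p'}\,{\rm e}^{-n(\log|{\cal X}|-R)/q'}.$$
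Lemma 1 with $R\downarrow H(X)$ completes the proof. ∎

### D. Explicit Upper Bound of $\mathsf C_{p,q}(W)$

The main estimate of the paper is the following.

**Proposition 2.** *Let $0<u<t$ satisfy $u>\eta t$ and ${\rm e}^u-1>\lambda({\rm e}^t-1)$. Define $p,q$ by $1/p'=u/\Lambda$ and $1/q'=t/\Lambda$. Then for all sufficiently large $\Lambda$,*
$$\mathsf C_{p,q}(W)\le1+4\kappa^2{\rm e}^{t-\Lambda}.$$

The proof splits a matrix in the eigenbasis of $\sigma$. Entries joining comparable eigenvalues behave like an entropy and contract by $\eta$. Entries joining distant eigenvalues behave like a quadratic form and contract by $\lambda$.

Fix an invertible state $\sigma$. For $1\le\alpha<2$ and Hermitian $Y\ge-I$, define
$$f(y):=y-\log(1+y),\qquad\Theta_{\alpha,v}:=\big(I+(v\sigma^{-1})^{1/\alpha}\big)^{-1/2},$$
$$J_\alpha(Y):=\int_0^\infty\operatorname{tr}f(\Theta_{\alpha,v}Y\Theta_{\alpha,v})\,{\rm d}v.$$
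For $\alpha>1$, put $s_\alpha=\pi^{-1}\sin(\pi(\alpha-1))$. Differentiation in $x$ verifies that
$$x^\alpha=\alpha s_\alpha\int_0^\infty y^{\alpha-1}f(x/y)\,{\rm d}y.$$
Apply this under the trace, subtract the first-order Taylor expansion at $\sigma^{1/\alpha}$, use $\operatorname{tr}\log=\log\det$, and substitute $v=y^\alpha$. We obtain
$$\operatorname{tr}\big(\sigma^{1/(2\alpha)}(I+Y)\sigma^{1/(2\alpha)}\big)^\alpha=1+\alpha\operatorname{tr}\sigma Y+s_\alpha J_\alpha(Y).\tag{5}$$
The same calculation for $x\log x$ gives
$$J_1(Y)=D\big(\sigma^{1/2}(I+Y)\sigma^{1/2}\big\|\sigma\big)-\operatorname{tr}\sigma Y.\tag{6}$$

Let $\sigma_i$ be the eigenvalues of $\sigma$, and take matrix entries in its eigenbasis. Set
$$x_{ij}:=\Big|\log\frac{\sigma_i}{\sigma_j}\Big|,\qquad
w_{ij}:=\frac{\min\{\sigma_i,\sigma_j\}}2\cdot\frac{x_{ij}}{1-{\rm e}^{-x_{ij}}},\qquad
\phi(y):=\frac{{\rm e}^y-1}y,$$
with values at zero defined by continuity. Direct integration gives
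$$\frac12\int_0^\infty\|\Theta_{1,v}Y\Theta_{1,v}\|_2^2\,{\rm d}v=\sum_{i,j}w_{ij}|Y_{ij}|^2.$$
Since $f(y)\ge y^2/(2(1+\kappa))$ on $(-1,\kappa]$, it follows that
$$J_1(Y)\ge\frac1{1+\kappa}\sum_{i,j}w_{ij}|Y_{ij}|^2\qquad\text{for }-I\le Y\le\kappa I.\tag{7}$$

For $\delta\in(0,1)$ and $\ell>0$, put
$$m_{ij}:=(1-\delta){\rm e}^{-x_{ij}/\ell},\qquad Y^\circ_{ij}:=m_{ij}Y_{ij}.$$
The matrix $Y^\circ$ is the mean of $(1-\delta)\sigma^{{\rm i}\xi}Y\sigma^{-{\rm i}\xi}$ over a Cauchy variable $\xi$ of scale $1/\ell$. Hence $-I\le Y\le\kappa I$ implies $-(1-\delta)I\le Y^\circ\le\kappa I$.

**Lemma 6.** *For every $\varepsilon>0$ there are $\delta$, $\ell$ and $\alpha_0>1$, depending only on $(\varepsilon,\kappa)$, with the following property. In any dimension, for any $\sigma$, any $-I\le Y\le\kappa I$ and any $1<\alpha\le\alpha_0$,*
$$\Big|J_\alpha(Y)-J_1(Y^\circ)-\sum_{i,j}w_{ij}|Y_{ij}|^2\big(\phi(x_{ij}/\alpha')-m_{ij}^2\big)\Big|
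\le\varepsilon\sum_{i,j}w_{ij}|Y_{ij}|^2\phi(x_{ij}/\alpha').$$

This lemma is proved in Appendix D.

*Proof of Proposition 2:* Choose $u_1<u$ so close to $u$ that
$$c_1:=u_1-u\lambda\frac{{\rm e}^t-1}{{\rm e}^u-1}>0,\qquad c_2:=\frac{u_1-\eta t}{1+\kappa}>0.$$
Apply Lemma 6 with an $\varepsilon\le1$ satisfying $4\varepsilon t{\rm e}^t\le\min\{c_1,c_2\}$. Take $\Lambda$ large enough that $q\le\alpha_0$.

Given $\{B_z\}$, restrict to the support of $\bar B={\rm E}B_Z$ and rescale so that $\sigma:=\bar B^p$ is a state. Put $Y_z=\bar B^{-1/2}B_z\bar B^{-1/2}-I$. Then ${\rm E}Y_Z=0$ and $-I\le Y_z\le\kappa I$. By (5), the ratio in (3) for this $\sigma$ is
$$\frac{(1+s_q\,{\rm E}J_q(Y_K))^{1/q}}{(1+s_p\,{\rm E}J_p(Y_Z))^{1/p}}.\tag{8}$$

We suppress the indices $i,j$ and write
$$\nu=w_{ij}\,{\rm E}|(Y_Z)_{ij}|^2,\qquad\phi_p=\phi(ux/\Lambda),\qquad\phi_q=\phi(tx/\Lambda).$$
Note that $\phi_q\ge\phi_p\ge1\ge m^2$. The definition of $\lambda$ gives ${\rm E}|(Y_K)_{ij}|^2\le\lambda{\rm E}|(Y_Z)_{ij}|^2$. Since $Y\mapsto Y^\circ$ is linear, (6) and Property 1 a) give ${\rm E}J_1(Y_K^\circ)\le\eta{\rm E}J_1(Y_Z^\circ)$. Lemma 6 therefore yields
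$$\begin{aligned}
{\rm E}J_q(Y_K)&\le\eta\,{\rm E}J_1(Y_Z^\circ)+\lambda\sum\nu\big((1+\varepsilon)\phi_q-m^2\big),\\
{\rm E}J_p(Y_Z)&\ge{\rm E}J_1(Y_Z^\circ)+\sum\nu\big((1-\varepsilon)\phi_p-m^2\big).
\end{aligned}$$
Combining these with (7) for $Y_z^\circ$, we get
$$u_1{\rm E}J_p(Y_Z)-t\,{\rm E}J_q(Y_K)\ge\sum\nu\Upsilon,\tag{9}$$
where
$$\begin{aligned}
\Upsilon={}&(1-m^2)(u_1\phi_p-t\lambda\phi_q)\\
&+m^2\big[c_2+u_1(\phi_p-1)-t\lambda(\phi_q-1)\big]-\varepsilon(u_1\phi_p+t\lambda\phi_q).
\end{aligned}$$

*Entries with $x\le\Lambda$:* The function $y\phi'(y)/\phi(y)=y/(1-{\rm e}^{-y})-1$ is increasing. Hence $\phi(ty)/\phi(uy)$ is increasing in $y$, and
$$u_1\phi_p-t\lambda\phi_q\ge\phi_p\big(u_1-t\lambda\phi(t)/\phi(u)\big)\ge c_1.$$
Also
$$m^2(\phi_q-1)\le{\rm e}^{-2x/\ell}(tx/\Lambda){\rm e}^t\le t{\rm e}^t\ell/\Lambda.$$
For large $\Lambda$ we conclude that
$$\Upsilon\ge\min\{c_1,c_2\}-t^2{\rm e}^t\ell/\Lambda-2\varepsilon t{\rm e}^t\ge0.$$

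*Entries with $x>\Lambda$:* Here we rearrange $\Upsilon$ as
$$\Upsilon=c_2m^2+u_1\big((1-\varepsilon)\phi_p-m^2\big)-t\lambda\big((1+\varepsilon)\phi_q-m^2\big)\ge-3t\phi_q.$$
For $\Lambda\ge t$,
$$t\,w_{ij}\phi_q=\frac{\max\{\sigma_i,\sigma_j\}}2\,\Lambda{\rm e}^{-x}\,\frac{{\rm e}^{tx/\Lambda}-1}{1-{\rm e}^{-x}}\le\frac{\sigma_i+\sigma_j}2\,\Lambda{\rm e}^{t-\Lambda}.$$
Moreover $\sum_{i,j}\frac12(\sigma_i+\sigma_j)|Y_{ij}|^2=\operatorname{tr}\sigma Y^2\le\kappa^2$.

The right side of (9) is thus at least $-3\kappa^2\Lambda{\rm e}^{t-\Lambda}$. Since $s_p\sim u/\Lambda$, $s_q\sim t/\Lambda$ and $u_1<u$, for large $\Lambda$ we obtain
$$s_q\,{\rm E}J_q(Y_K)\le s_p\,{\rm E}J_p(Y_Z)+4\kappa^2{\rm e}^{t-\Lambda}.$$
As $q>p$, the ratio (8) is at most $1+4\kappa^2{\rm e}^{t-\Lambda}$. No threshold on $\Lambda$ depended on $\{B_z\}$ or its dimension. ∎

### E. Proofs of Theorem 2 and Corollary 1

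*Proof of Theorem 2:* Fix $t>0$ and $u$ with $\max\{\eta t,\Psi(t)\}<u<t$. Such a $u$ exists by Property 1 b). Choose
$$\Lambda=\log(1/R_{\cal A})+2\log\log(1/R_{\cal A}).$$
Propositions 1 and 2 give
$$F^*_{\rm d}\ge\frac{tG-uR_{\cal A}}\Lambda-\frac{4\kappa^2{\rm e}^tR_{\cal A}}{\log^2(1/R_{\cal A})}
=(\beta t-u+o(1))\frac{R_{\cal A}}{\log(1/R_{\cal A})}.$$
The supremum of $\beta t-u$ over these pairs is $c(\beta)$.

For the converse, take $\theta\in(0,1]$ and $b\in(0,1)$ with $\beta<\theta b+(1-\theta)\eta$. Combine Lemma 3 at rate $\theta R_{\cal A}$ with Lemma 4 at rate $(1-\theta)R_{\cal A}$, omitting the latter when $\theta=1$. The resulting attack has
$$a_1=\big(\theta b+(1-\theta)(\eta-\delta)-o(1)\big)R_{\cal A},\qquad
a_2=(\theta d_\delta+o(1))\frac{R_{\cal A}}{\log(1/R_{\cal A})}.$$
For small $\delta$ and then small $R_{\cal A}$, we have $a_1>G+a_2$. Lemma 2 and $\delta\downarrow0$ give
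$$\limsup\frac{\log(1/R_{\cal A})}{R_{\cal A}}F^*_{\rm d}\le\theta\,d(b\|\lambda).$$
The three cases of (1) follow from these choices.

- If $\beta\le\eta$, take $b>\eta$ and $\theta\downarrow0$.
- If $\eta<\beta<\beta_0$, take $b=\beta_0$ and $\theta\downarrow(\beta-\eta)/(\beta_0-\eta)$, and use $d(\beta_0\|\lambda)=(\beta_0-\eta)t_0$.
- If $\beta\ge\beta_0$, take $\theta=1$ and $b\downarrow\beta$.

For $\theta=1$ the attack lies in ${\cal F}_{\rm q}(R_{\cal A})$. Taking $b\downarrow\max\{\beta,\lambda\}$ then gives the bound on $F^*_{\rm q}$. Together with $F^*_{\rm q}\ge F^*_{\rm d}$, this proves (2). ∎

The converse also shows that the range in Proposition 2 is sharp up to its boundary. If its conclusion held for some $u<\max\{\eta t,\Psi(t)\}$, we would have $c(\beta)\ge\beta t-u$ for all $\beta$. This fails at $\beta=\eta$ or at $\beta=\Psi'(t)$.

*Proof of Corollary 1:* Let $s^*$ be the best constant in Property 1 a) in dimension one, so that $s^*\le\eta$. Ahlswede and Gács [14] proved that for $s>s^*$ and all large $r$,
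$$\big({\rm E}\big[{\rm E}[g(K^n)|Z^n]^r\big]\big)^{1/r}\le\big({\rm E}\,g(K^n)^{rs}\big)^{1/(rs)}\tag{10}$$
holds for all $n$ and all $g\ge0$. We take $rs\ge1$.

For a), choose $s\in(\eta,\beta)$. For classical memory the tests of Lemma 1 are diagonal, with entries $T_k(j)\in[0,1]$. By (10),
$${\rm E}\operatorname{tr}\omega_{K^n}T_{K^n}\le\Big(\sum_j{\rm E}\big[{\rm E}[T_{K^n}(j)|Z^n]^r\big]\Big)^{1/r}\le{\rm e}^{nR_{\cal A}/r-n(\log|{\cal X}|-R)/(rs)}.$$
Thus $F^*_{\rm c}\ge(G/s-R_{\cal A})/r$.

For b), fix $s\in(\eta,1)$. Consider the pairs $(\theta_1,\theta_2)$ such that
$${\rm E}[f(Z)^{\theta_1}g(K)^{\theta_2}]\le({\rm E}f)^{\theta_1}({\rm E}g)^{\theta_2}\quad\text{for all }f,g\ge0.$$
By Hölder's inequality they form a convex set. It contains $(1,0)$ and $(0,1)$. By (10) it also contains $(1-1/r,1/(rs))$, whose coordinates sum to more than one. Hence it contains $(\bar\mu,\bar\mu)$ for some $\bar\mu=1-\mu\in(1/2,1)$.

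Taking $\alpha=1$ in the definition of $F$ in [1] gives
$$F(R_{\cal A},R|p_K,W)\ge\frac{\Omega-\mu R_{\cal A}-\bar\mu R}{2+\bar\mu},$$
where
$$\Omega=\min_q\left(-\log{\rm E}_q\left[\left(\frac{p_Z(Z)}{q_{Z|U}(Z|U)}\right)^{\mu}q_{K|U}(K|U)^{\bar\mu}\right]\right).$$
The minimum is over laws with $U\leftrightarrow Z\leftrightarrow K$ and $q_{K|Z}=p_{K|Z}$. For each value of $U$, apply the inequality above with $f=q_{Z|U}/p_Z$ and $g=q_{K|U}$. This gives $\Omega\ge\bar\mu\log|{\cal X}|$, and so
$$F(R_{\cal A},H(X)|p_K,W)\ge\frac{\bar\mu G-\mu R_{\cal A}}{2+\bar\mu}.$$
We may take $\beta_1=\mu/\bar\mu$. The last assertion follows from Theorem 2. ∎

## Appendix

### A. Proof of Property 1

For a), take $\omega_z=\xi A_z\oplus(1-\xi\operatorname{tr}A_z)$ with small $\xi>0$. Then $I(Z;Q)=\xi\,{\rm E}D(A_Z\|\bar A)+O(\xi^2)$, and likewise for $K$. Let $\xi\to0$.

For b), the scalars $A_z=1+\xi f(z)$ in a) give $\lambda\le\eta$ as $\xi\to0$. The upper bound follows the argument of [18]. By continuity we may assume all states invertible. Put
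$$\mathfrak g_B(V)=\int_0^\infty\operatorname{tr}\big[((B+y)^{-1}V)^2\big]{\rm d}y.$$
This quadratic form in $V$ is decreasing and homogeneous of degree $-1$ in $B$. For states $A$ and $B$,
$$D(A\|B)=\int_0^1(1-r)\,\mathfrak g_{B+r(A-B)}(A-B)\,{\rm d}r.$$
Let $\omega={\rm E}\omega_Z$. All $\omega_z$ and $\omega_k$ are at most $\kappa\omega$, so
$$\begin{aligned}
I(Z;Q)-I(K;Q)={\rm E}D(\omega_Z\|\omega_K)&\ge\frac1{2\kappa}{\rm E}\,\mathfrak g_\omega(\omega_Z-\omega_K)\\
&\overset{\rm(a)}\ge\frac{1-\lambda}{2\kappa}{\rm E}\,\mathfrak g_\omega(\omega_Z-\omega)\overset{\rm(b)}\ge\frac{1-\lambda}{2\kappa}I(Z;Q).
\end{aligned}$$
Step (a) uses the orthogonality of conditional expectation and the definition of $\lambda$. Step (b) uses $\omega+r(\omega_z-\omega)\ge(1-r)\omega$.

For c), write the two states as $\sigma^{1/2}(I\pm Y)\sigma^{1/2}$ and put $M_v=\Theta_{1,v}Y\Theta_{1,v}$. By (6),
$$I(Z;Q)=-\frac12\int\operatorname{tr}\log(I-M_v^2)\,{\rm d}v,\qquad I(K;Q)=-\frac12\int\operatorname{tr}\log(I-\lambda M_v^2)\,{\rm d}v,$$
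with $\lambda=(1-2\epsilon)^2$. Convexity gives $-\log(1-\lambda y)\le-\lambda\log(1-y)$, so $\eta\le\lambda$. ∎

### B. Proof of Lemma 4

This is the usual typical subspace construction. Choose a single-letter family with mean $\omega$, and a number $\xi>0$, such that
$$\frac{I(K;Q)-2\xi}{I(Z;Q)+3\xi}>\eta-\delta.$$
Use $n_2=\lfloor nr/(I(Z;Q)+3\xi)\rfloor$ coordinates, which is at most $n/2$ for small $r$. Below, $z$ and $k$ are sequences of this length, and $\omega_z,\omega_k$ are the corresponding product states. Define three spectral projections.

- $\Pi$ selects the eigenvalues of $\omega^{\otimes n_2}$ between ${\rm e}^{-n_2(H(Q)+\xi)}$ and ${\rm e}^{-n_2(H(Q)-\xi)}$.
- $\Pi'(z)$ selects the eigenvalues of $\omega_z$ that are at most ${\rm e}^{-n_2(H(Q|Z)-\xi)}$.
- $\Pi''(k)$ selects the eigenvalues of $\omega_k$ that are at least ${\rm e}^{-n_2(H(Q|K)+\xi)}$.

Put $\tau=\Pi/\operatorname{tr}\Pi$. The adversary stores $\Pi\,\Pi'(z)\omega_z\Pi$, completed to trace one by a multiple of $\tau$. For large $n$ this state is at most
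$$\big({\rm e}^{n_2(I(Z;Q)+2\xi)}+1\big)\tau\le{\rm e}^{nr}\tau.$$
Use the tests $T_k=\Pi\,\Pi''(k)\Pi$. Since $\Pi''(k)\le{\rm e}^{n_2(H(Q|K)+\xi)}\omega_k$, we have
$${\rm E}T_K\le{\rm e}^{-n_2(I(K;Q)-2\xi)}I.$$
By the law of large numbers, each of the three projections accepts its state with mean probability tending to one. The gentle measurement lemma [21] then shows that the mean acceptance probability of $T_K$ on the stored state tends to one. We may take $\pi_n=1/2$. ∎

### C. Proof of Lemma 5

We compress the states with a random matrix. The ideas are those of the classical entropy loss bound [22] and of random embeddings of quantum states [23].

Let $N_0$ be the original dimension and $h=\lfloor({\rm e}^{nR_{\cal A}}-1)/2\rfloor$, so that $h\le N_0$ for large $n$. Let $\Gamma_1,\Gamma_2$ be independent $h\times N_0$ matrices of standard complex Gaussians, and stack them into $\Gamma$. Let ${\cal E}$ be the event that $\operatorname{tr}\Gamma\omega_{z^n}\Gamma^*\le4h$ for all $z^n$. Chernoff's bound gives
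$$\Pr({\cal E}^{\rm c})\le|{\cal Z}|^n(2/{\rm e})^{2h},$$
which is doubly exponentially small in $n$. On ${\cal E}$, the adversary stores $\Gamma\omega_{z^n}\Gamma^*/(4h)$ and puts the missing trace on one extra basis vector. This family lies in ${\cal F}_{\rm q}(R_{\cal A})$.

We have $\zeta_n=\sum_{x,c,s}\|V_{xcs}\|_1$, where each $V_{xcs}$ is a real linear combination of the $\omega_{z^n}$. The coefficients do not depend on the states. On ${\cal E}$, the new trace distance is therefore at least
$$\zeta':=\frac1{4h}\sum_{x,c,s}\|\Gamma_1V_{xcs}\Gamma_2^*\|_1.$$

For Hermitian $V$, the mean ${\rm E}\|\Gamma_1V\Gamma_2^*\|_1$ is a convex function of the eigenvalues of $V$. It is invariant under their permutations and sign changes. Hence it is at least $N_0^{-1}\|V\|_1\,{\rm E}\|\Gamma_1\Gamma_2^*\|_1$. The Gaussian moment formula gives
$${\rm E}\|\Gamma_1\Gamma_2^*\|_2^2=h^2N_0,\qquad
{\rm E}\|\Gamma_1\Gamma_2^*\|_4^4=h^4N_0+2h^3N_0^2+h^2N_0\le4h^3N_0^2.$$
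By Hölder's inequality, ${\rm E}\|\Gamma_1\Gamma_2^*\|_1\ge h^{3/2}N_0^{1/2}/2$. Thus
$${\rm E}\zeta'\ge\frac{\zeta_n}8\sqrt{h/N_0}.$$

Also $\zeta'\le\zeta_n\|\Gamma\|_2^2$ and ${\rm E}\|\Gamma\|_2^4={\rm e}^{O(n)}$. By the Cauchy–Schwarz inequality, ${\cal E}^{\rm c}$ contributes a vanishing fraction of the last bound. So some $\Gamma\in{\cal E}$ has $\zeta'\ge\zeta_n\sqrt{h/N_0}/10$. Pinsker's inequality gives $\Delta^{(n)}\ge\zeta_n^2h/(200N_0)$. ∎

### D. Proof of Lemma 6

Put
$$\Sigma:=\sum_{i,j}w_{ij}|Y_{ij}|^2\phi(x_{ij}/\alpha').$$
Write $J_\alpha=V_\alpha+U_\alpha$, where
$$V_\alpha(Y)=\frac12\int\|\Theta_{\alpha,v}Y\Theta_{\alpha,v}\|_2^2\,{\rm d}v,\qquad
U_\alpha(Y)=\int\operatorname{tr}f_3(\Theta_{\alpha,v}Y\Theta_{\alpha,v})\,{\rm d}v,$$
and $f_3(y)=f(y)-y^2/2$.

*Step 1: the quadratic part.* We use
$$\int_0^\infty\frac{y^{\alpha-1}\,{\rm d}y}{(a+y)(b+y)}=\frac{a^{\alpha-1}-b^{\alpha-1}}{s_\alpha(a-b)}$$
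with $a=\sigma_i^{1/\alpha}$ and $b=\sigma_j^{1/\alpha}$. It gives
$$V_\alpha(Y)=\frac{\alpha-1}{s_\alpha}\sum_{i,j}w_{ij}|Y_{ij}|^2\phi(x_{ij}/\alpha')\,\frac{1-{\rm e}^{-x_{ij}}}{1-{\rm e}^{-x_{ij}/\alpha}}.$$
The last fraction lies in $[1,\alpha]$. Hence $V_\alpha(Y)=(1+o(1))\Sigma$ as $\alpha\downarrow1$, uniformly in $\sigma$ and $Y$. We take $\alpha$ so close to one that $V_\alpha(Y)\le2\Sigma$. Also
$$V_1(Y^\circ)=\sum_{i,j}w_{ij}m_{ij}^2|Y_{ij}|^2\le V_1(Y)\le\Sigma.$$
It remains to bound $|U_\alpha(Y)-U_1(Y^\circ)|$ by an arbitrarily small multiple of $\Sigma$.

*Step 2: moving away from the singularity of $f$.* Let $j(r)=J_\alpha(rY)$, $A=\sigma^{1/\alpha}$ and $B=A^{1/2}YA^{1/2}$. Then $j'(0)=0$ and
$$j''(r)=\alpha\int_0^\infty y^{\alpha-1}\operatorname{tr}\big[((A+rB+y)^{-1}B)^2\big]{\rm d}y.$$
Since $A+rB\ge(1-r)A$, rescaling $y$ gives
$$0\le j''(r)\le(1-r)^{\alpha-2}j''(0)\le\frac{2V_\alpha(Y)}{1-r}.$$
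Integrating twice, we get $0\le j(1)-j(1-\delta)\le2\delta\log({\rm e}/\delta)V_\alpha(Y)$. The corresponding difference of $V_\alpha$ lies in $[0,2\delta V_\alpha(Y)]$. Therefore
$$|U_\alpha(Y)-U_\alpha((1-\delta)Y)|\le4\delta\log({\rm e}/\delta)\,\Sigma.\tag{11}$$

*Step 3: discarding small eigenvalues.* We have $f_3'(y)=-y^2/(1+y)$. Suppose $M_0,M_1$ have spectra in $[-1+\delta,\kappa]$ and Hilbert–Schmidt norms at most $\varrho$. Integration along the segment joining them gives
$$|\operatorname{tr}f_3(M_1)-\operatorname{tr}f_3(M_0)|\le\delta^{-1}\min\big\{\varrho^2\|M_1-M_0\|_\infty,\ \kappa\varrho\|M_1-M_0\|_2\big\}.\tag{12}$$
Put
$$M_v=(1-\delta)\Theta_{\alpha,v}Y\Theta_{\alpha,v},\qquad M_v^\circ=\Theta_{1,v}Y^\circ\Theta_{1,v}.$$
These matrices and their compressions have spectra in $[-1+\delta,\kappa]$, and
$$\int\big(\|M_v\|_2^2+\|M_v^\circ\|_2^2\big){\rm d}v\le6\Sigma.$$

Fix $\theta\in(0,1)$, and let $\Pi_v$ project onto the eigenvectors with $\sigma_i\ge\theta v$. On its complement, both $\Theta_{\alpha,v}$ and $\Theta_{1,v}$ are at most $\theta^{1/4}$. Hence compressing $M_v$ or $M_v^\circ$ by $\Pi_v$ changes it by at most $2\kappa\theta^{1/4}$ in operator norm. By the first bound in (12), the two compressions change $U_\alpha((1-\delta)Y)-U_1(Y^\circ)$ by at most
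$$12\kappa\delta^{-1}\theta^{1/4}\,\Sigma.\tag{13}$$

*Step 4: comparing the compressed matrices.* Let
$$e_\alpha=\sup_{y>0}\big|(1+y^{1/\alpha})^{-1/2}-(1+y)^{-1/2}\big|,$$
which tends to zero as $\alpha\downarrow1$. The $(i,j)$ entry of $\Pi_v(M_v-M_v^\circ)\Pi_v$ vanishes unless $v\le\min\{\sigma_i,\sigma_j\}/\theta$. Its squared modulus is at most
$$|Y_{ij}|^2\big(2e_\alpha+1-{\rm e}^{-x_{ij}/\ell}\big)^2\le|Y_{ij}|^2\big(8e_\alpha^2+2x_{ij}/\ell\big).$$
Since $2w_{ij}\ge\min\{\sigma_i,\sigma_j\}\max\{1,x_{ij}\}$, we obtain
$$\int\|\Pi_v(M_v-M_v^\circ)\Pi_v\|_2^2\,{\rm d}v\le2\theta^{-1}(8e_\alpha^2+2/\ell)\,\Sigma.$$
By the second bound in (12) and the Cauchy–Schwarz inequality in $v$, the two compressed integrals differ by at most
$$\kappa\delta^{-1}\sqrt{12\,\theta^{-1}(8e_\alpha^2+2/\ell)}\ \Sigma.\tag{14}$$

Choose $\delta$ to make (11) small, then $\theta$ to make (13) small. Finally choose $\ell$ and $\alpha_0$ to make (14) and the error of Step 1 small. All choices depend only on $(\varepsilon,\kappa)$. ∎
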